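# A converse to the Maurey–Jones–Barron bound for linear combinations of Heaviside plane waves

Claude

*Autonomous unpublished manuscript*

**Abstract**

The number of Heaviside plane waves needed to approximate an individual function on $\mathbb R^d$ is estimated from both sides in terms of its half-space variation, in every dimension and with no restriction on the weights. Let $f\in C_0(\mathbb R^d)$ have sup norm 1, and let $V(f,\varepsilon)$ be the least variation of a function uniformly within $\varepsilon$ of $f$. For fixed $0<\eta<1$ and all $\varepsilon\le 1/4$, the least number $N(f,\varepsilon)$ of plane waves giving uniform error $\varepsilon$ satisfies

$$\frac{c_\eta}{\sqrt d\,\Lambda}\left(\frac{V(f,(1+\eta)\varepsilon)}{\varepsilon}\right)^{\frac{2d}{d+1}}\le N(f,\varepsilon)\le C_\eta\, d\left(\frac{V(f,(1-\eta)\varepsilon)}{\varepsilon}\right)^{\frac{2d}{d+1}}.$$

Here $\Lambda$ is the degree of a weighted polynomial within $\eta\varepsilon/8$ of $f$. The lower bound already holds in $\mathcal L_2(\mu)$ for a suitable probability measure $\mu$. At the cost of a further factor of order $d\Lambda^2\varepsilon^{-4/(d+1)}$, it holds for sums of arbitrary ridge functions. Consequences include a characterization of the smooth, rapidly decreasing functions that one-hidden-layer networks approximate tractably, and the cost of replacing separated Gaussian units by perceptrons.

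*Keywords:* Variation with respect to half-spaces; Perceptron networks; Inverse theorems; Bernstein inequality; Ridge functions; Tractability; Gaussian function

## 1. Introduction

Write $\mathcal H_d$ for the set of Heaviside plane waves on $\mathbb R^d$, that is, the indicator functions of closed half-spaces. By the theorem of Maurey [20], Jones [10] and Barron [4], a function of $\mathcal H_d$-variation $V$ can be approximated within $\varepsilon$, in mean square for any probability measure, by a combination of $\lceil (V/\varepsilon)^2\rceil$ plane waves. Uniform approximation costs a further factor of order $d$ [3]. Kainen, Kůrková and Vogt [11] estimated the variation of smooth decaying functions in odd dimensions, the Gaussian in particular. They thereby obtained rates on all of $\mathbb R^d$ with explicit dependence on $d$.

How much is lost by passing through the variation? The networks given by these theorems are random samples from an integral representation. A best network may place its units more cleverly, exploit cancellation between very large weights, or use another activation function.

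Earlier lower bounds leave this question open. Some concern the worst function in a class, with $d$ fixed [22,23]. Others concern specially constructed functions [7,24,28]. The inverse theorem in [6] assumes a bound on the weights, and those in [13] prescribe well-spread inner parameters. For uniform approximation of a continuous function, one can observe that every jump of the network is at most $2\varepsilon$, but this forces only about $V/\varepsilon$ units.

We show that about $(V/\varepsilon)^{2d/(d+1)}$ units are necessary and sufficient for **each** function, up to a factor $d^{3/2}\Lambda$ and a small change in $\varepsilon$. The degree $\Lambda$ is $O(d\,\varepsilon^{-1/m})$ for functions with $m$ suitably bounded derivatives, whereas $V$ can be exponentially large in $d$. In high dimension, other activation functions gain only a factor of the same kind. Thus, on $\mathbb R^d$, the variation determines the size of a best network, including its exponential growth rate.

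The main tool is a dimension-free Bernstein inequality. After smoothing, a network with $n$ units has variation at most a multiple of $\sqrt n$ times its $\mathcal L_2$-norm for the Cauchy distribution.

Several ingredients are borrowed. Passing to the sphere is standard; see Bach [2]. Comparison of energies at a small scale goes back to discrepancy theory; see Beck [5]. The inequality between rank, trace norm and Hilbert–Schmidt norm has given lower bounds for matrices [1], quadrature [26], Gaussian feature maps [16], and approximation of particular functions by ridge sums [28]. The relation between approximate rank and factorization norm [12] is a matrix analogue of our theorem.

Section 2 fixes notation and proves the upper bound. Section 3 proves the Bernstein inequality, and Section 4 derives the lower bound. Section 5 estimates $\Lambda$ and draws conclusions about tractability. Section 6 treats sums of Gaussians.

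## 2. Rates of approximation in the supremum norm

The letters $c,C$ denote positive absolute constants, and any dependence is shown by subscripts. Let $\vartheta$ be the indicator function of $[0,\infty)$ and put $\vartheta_{e,b}(x)=\vartheta(e\cdot x+b)$ for $e\in S^{d-1}$, $b\in\mathbb R$.

The *variation* $\|u\|_{\mathcal H_d}$ is the infimum of those $t>0$ for which $u/t$ lies in the uniformly closed convex hull of $\mathcal H_d\cup-\mathcal H_d$. It dominates $\|u\|_\infty$. For a finite signed measure $\nu$, the uniform law of large numbers for half-spaces gives

$$\Big\|\int\vartheta_{e,b}\,d\nu(e,b)\Big\|_{\mathcal H_d}\le\|\nu\|; \tag{1}$$

see [3] and, for continuous densities, [11, Theorem 3.1]. Put

$$V(f,\varepsilon)=\inf\{\|u\|_{\mathcal H_d}:\|f-u\|_\infty\le\varepsilon\}.$$

Let $\operatorname{span}_n\mathcal H_d$ be the set of linear combinations of at most $n$ plane waves. Let $\mathcal R_n$ be the larger set of bounded functions of the form $\sum_{j=1}^n h_j(e_j\cdot x)$, with $h_j$ Borel and locally bounded. The individual terms may be unbounded. For $n=0$ both sets are $\{0\}$.

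We write $N(f,\varepsilon)$ for the least $n$ such that $\|f-g\|_\infty\le\varepsilon$ for some $g\in\operatorname{span}_n\mathcal H_d$, and $R(f,\varepsilon)$ for the corresponding number with $g\in\mathcal R_n$. If the error is measured in $\mathcal L_2(\mu)$, with $\mu$ a probability measure, we write $N_\mu$ and $R_\mu$. Thus $N_\mu\le N$ and $R_\mu\le R\le N$.

For fixed $d$, the following rate is due to Makovoz [17] up to a logarithm, which is removed in [15,22] by the method of Matoušek [18]. We repeat that argument because the dependence on $d$ is needed.

**Theorem 2.1.** *For $d,n\ge1$,*

$$\|u-\operatorname{span}_n\mathcal H_d\|_\infty\le C\sqrt d\;n^{-\frac12-\frac1{2d}}\,\|u\|_{\mathcal H_d}.$$

**Proof.** We use two known results.

* (Haussler [9].) If a subset of $\{0,1\}^r$ has VC-dimension at most $d$ and pairwise Hamming distances at least $\delta r$, where $0<\delta\le1$, then its size is at most $e(d+1)(2e/\delta)^d\le(30/\delta)^d$.
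* (Lovett and Meka [14], followed by compactness.) Let finitely many $a_i\in\mathbb R^r$ and $\lambda_i\ge0$ be given, with $\sum_i e^{-\lambda_i^2/16}\le r/16$. Then some $t\in[-1,1]^r$ has at least $r/2$ coordinates equal to $\pm1$ and satisfies $|a_i\cdot t|\le\lambda_i|a_i|$ for all $i$.

It suffices to treat $u=\sum_{j=1}^m c_j\vartheta_j$ with $\vartheta_j\in\mathcal H_d$ and $\sum|c_j|\le1$. Suppose $m\ge128$. Let $I$ index the $r=\lfloor m/2\rfloor$ coefficients of least modulus, so that $|c_j|\le2/m$ on $I$. The family

$$\mathcal F=\{(\vartheta_j(x))_{j\in I}:x\in\mathbb R^d\}$$

has VC-dimension at most $d$. Indeed, some nontrivial combination of any $d+1$ affine functions is constant, and this excludes a sign pattern.

For $i\ge0$ put $\delta_i=30\cdot2^{-i}(64/r)^{1/d}$, and choose a maximal $\delta_ir$-separated set $\mathcal F_i\subset\mathcal F$. Stop when $\mathcal F_i=\mathcal F$. Then $|\mathcal F_i|\le2^{id}r/64$, trivially so if $\delta_i>1$. For $i\ge1$, each $z\in\mathcal F_i$ is within distance $\delta_{i-1}r$ of some $z'\in\mathcal F_{i-1}$.

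Apply the second result with $\lambda=0$ for $(|c_j|)_{j\in I}$ and for the vectors $(c_jz_j)$, $z\in\mathcal F_0$. Take $\lambda=8\sqrt{id}$ for the vectors $(c_j(z_j-z_j'))$, $z\in\mathcal F_i$, $i\ge1$. Its hypothesis holds because

$$1+\frac r{64}+\frac r{64}\sum_{i\ge1}(2e^{-4})^{id}\le \frac r{16}.$$

After changing the sign of $t$ if necessary, at least $r/4$ of its coordinates equal $-1$. Replace $c_j$ by $c_j(1+t_j)$ for $j\in I$. This preserves $\sum|c_j|$ and leaves at most $0.9m$ terms. At every point it changes $u$ by at most

$$\sum_{i\ge1}8\sqrt{id}\;\frac2m\sqrt{\delta_{i-1}r}\le C\sqrt d\;m^{-\frac12-\frac1{2d}}.$$

For $n\ge128$, repeat until at most $n$ terms remain and sum the geometric series of errors. For $n<128$, approximate by zero. □

**Corollary 2.2.** *For $\varepsilon>0$ and $0<\eta<1$,*

$$N(f,\varepsilon)\le Cd\left(\frac{V(f,(1-\eta)\varepsilon)}{\eta\varepsilon}\right)^{\frac{2d}{d+1}}.$$

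*The same bound holds with exponent $2$.*

**Proof.** If the ratio is at most 1, then $\|f\|_\infty\le\varepsilon$ and $N(f,\varepsilon)=0$. Otherwise apply Theorem 2.1 to a nearly optimal $u$. □

## 3. Half-space variation of a smoothed network

Put $D=d+1$ and let $\sigma$ be the uniform probability measure on $S^d\subset\mathbb R\times\mathbb R^d$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to $\sigma$. The *lift* of a function $f$ on $\mathbb R^d$ is the odd function

$$\tilde f(y,x)=\operatorname{sgn}(y)\,f(x/y),\qquad (y,x)\in S^d,\ y\ne0.$$

For $v\in S^d$ let $s_v(X)=\operatorname{sgn}(v\cdot X)$. Almost everywhere,

$$\tilde\vartheta_{e,b}=\tfrac12\big(s_{(1,0)}+s_v\big),\qquad v=(b,e)/\sqrt{1+b^2}. \tag{2}$$

Define $\mathcal Sw=\int s_v\,w(v)\,d\sigma(v)$. If $w$ is continuous, then $\mathcal Sw$ is continuous and, by (1),

$$\mathcal Sw=\tilde u\quad\text{for a function } u \text{ with }\ \|u\|_{\mathcal H_d}\le2\|w\|_1. \tag{3}$$

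By the Funk–Hecke formula [8, Section 3.4], $\mathcal S$ multiplies spherical harmonics of odd degree $\ell$ by a number $\lambda_\ell$ with

$$|\lambda_\ell|=\frac1\pi\int_0^1t^{D/2-1}(1-t)^{\ell/2-1}\,dt\ge(C\ell)^{-D/2}. \tag{4}$$

The inequality follows by integrating over $[0,1/(2\ell)]$. As no $\lambda_\ell$ vanishes, the $s_v$ span a dense subspace of the odd functions in $\mathcal L_2(\sigma)$.

Let $Z,Z'$ be independent standard Gaussian vectors in $\mathbb R^D$, and put $m_j=\mathbb E|Z_1|^j$. For a polynomial $a(z,z')$, put $\|a\|_{HS}^2=\mathbb E\,a(Z,Z')^2$. Its *rank* is the least number of products $\phi(z)\psi(z')$ with sum $a$. We attach such a polynomial to every odd function.

**Lemma 3.1.** *For each $k\ge1$ there is a bounded linear map $A_k$, from the odd functions in $\mathcal L_2(\sigma)$ to the polynomials homogeneous of degree $k$ in $z$ and $k+1$ in $z'$, such that*

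$$A_ks_v(z,z')=(v\cdot z)^k(v\cdot z')^{k+1}/m_{2k+1}.$$

*For all $K\ge1$, all odd $G\in\mathcal L_2(\sigma)$, and all continuous $w$,*

$$\frac1K\sum_{k=K}^{2K-1}\|A_kG\|_{HS}^2\le C\sqrt K\,\|G\|_2^2, \tag{5}$$

$$\|A_k\mathcal Sw\|_{HS}^2\le(Cd/k)^{d/2}\,\|w\|_2^2. \tag{6}$$

**Proof.** Let $\beta_j=\binom{2j}{j}4^{-j}$, which is comparable to $(2j+1)^{-1/2}$. We have $m_{2k}=2^kk!\,\beta_k$. With $t=v\cdot v'$, Wick's formula gives

$$\frac{\mathbb E\,(v\cdot Z)^k(v'\cdot Z)^k}{m_{2k}}=2^{-k}\sum_{l+2j=k}\binom kl\frac{\beta_j}{\beta_k}\,t^l.$$

Since $\beta_j/\beta_k\le C(k+1)/(k-l+1)$, the coefficient of $t^l$ is at most $C\binom{k+1}{l}2^{-k-1}$. Also $m_{2k}m_{2k+2}\le2m_{2k+1}^2$, by Cauchy–Schwarz and the relation $m_{j+2}=(j+1)m_j$.

Multiply the expansions for $k$ and $k+1$. The inner product of the polynomials prescribed for $s_v$ and $s_{v'}$ is then seen to be an odd polynomial of degree $2k+1$,

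$$Q_k(t)=\sum_lq_{k,l}\,t^l,\qquad 0\le q_{k,l}\le C\binom{2k+3}{l}2^{-2k-3}. \tag{7}$$

On the other hand,

$$\int s_vs_{v'}\,d\sigma=\frac2\pi\arcsin t=\sum_{l\text{ odd}}b_l\,t^l,\qquad b_l\ge c\,l^{-3/2}.$$

Because $\sum_{i\ge l}\binom il2^{-i}=2$, the average of $q_{k,l}$ over $K\le k<2K$ is at most $C/K$. It vanishes unless $l$ is odd and $l<4K$, and in that case it is at most $C\sqrt K\,b_l$.

Each kernel $(v\cdot v')^l$ is positive semidefinite. Comparing coefficients therefore proves (5) for every finite combination $G=\sum c_js_{v_j}$. In particular $A_k$ is well defined on such combinations, and both $A_k$ and (5) extend by density.

For (6), the Schur test gives

$$\|A_k\mathcal Sw\|_{HS}^2=\iint Q_k(v\cdot v')\,w(v)w(v')\,d\sigma\, d\sigma\le\|w\|_2^2\int|Q_k(v\cdot v')|\,d\sigma(v').$$

By (7), $|Q_k(\pm\cos\theta)|\le C\cos^{4k}(\theta/2)\le Ce^{-k\theta^2/2}$ for $0\le\theta\le\pi/2$. Using $\sin\theta\le\theta$ in polar coordinates, the last integral is at most $C(2\pi/k)^{d/2}$ divided by the area $2\pi^{D/2}/\Gamma(D/2)$ of $S^d$. Since $\Gamma(D/2)\le d^{d/2}$, this proves (6). □

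**Lemma 3.2.** *The rank of $A_k\tilde g$ is at most $n+1$ if $g\in\operatorname{span}_n\mathcal H_d$, and at most $(k+1)n$ if $g\in\mathcal R_n$.*

**Proof.** The first assertion follows from (2).

Let $g=\sum_{j=1}^nh_j(e_j\cdot x)$ be bounded. We first show that the $h_j$ may be taken bounded. After merging terms, assume that no two $e_j$ are parallel and that $n\ge2$, the case $n=1$ being clear.

Fix $j$. For $i\ne j$, choose $z_i$ with $e_i\cdot z_i=0$ and $e_j\cdot z_i=1$. Taking successive differences of $g$ with steps $tz_i$ removes every term but the $j$th. Hence $|\Delta_t^{n-1}h_j|\le2^{n-1}\|g\|_\infty$ for all $t$.

Whitney's theorem [27] states that a bounded function $h$ on an interval is within $C_r\sup_t\|\Delta_t^rh\|_\infty$ of a polynomial of degree less than $r$. Apply it on increasing intervals and take a convergent subsequence of the polynomials. This shows that $h_j$ is a polynomial plus a bounded function. The polynomial parts add up to a bounded polynomial on $\mathbb R^d$, which is constant and can be absorbed into one term.

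Now let $h$ be bounded. The lift of $h(e\cdot x)$ is odd and depends only on the direction of the projection onto the plane $E$ spanned by $(1,0)$ and $(0,e)$. By density on the unit circle of $E$, it is an $\mathcal L_2(\sigma)$-limit of combinations of $s_v$ with $v\in E$. As a function of $z$, its image under $A_k$ therefore lies in the $(k+1)$-dimensional space of forms of degree $k$ on $E$. Summing over the terms proves the second assertion. □

Define a smoothing operator by

$$J_kG(X)=\frac{\int G(Y)(X\cdot Y)^{2k+1}\,d\sigma(Y)}{\int|X\cdot Y|^{2k+1}\,d\sigma(Y)}=\frac{\mathbb E\,G(Z/|Z|)(X\cdot Z)^{2k+1}}{m_{2k+1}},\qquad X\in S^d.$$

**Theorem 3.3.** *Let $G\in\mathcal L_2(\sigma)$ be odd, and let $A_kG$ have rank at most $r$. Then $J_kG=\mathcal Sw_k$ for a polynomial $w_k$ with*

$$\|w_k\|_1\le\sqrt r\,\|A_kG\|_{HS}.$$

**Proof.** We claim that

$$J_kG(X)=\mathbb E\big[\operatorname{sgn}(X\cdot Z)\,A_kG(Z,Z)\big].$$

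For $G=s_v$ this holds because the pair $(v\cdot Z,X\cdot Z)$ is exchangeable. The general case follows by linearity and continuity, since the range of $A_k$ is finite-dimensional.

In polar coordinates, the identity reads $J_kG=\mathcal Sw_k$ with $w_k(v)=(\mathbb E|Z|^{2k+1})\,A_kG(v,v)$. Moreover $\|w_k\|_1=\mathbb E|A_kG(Z,Z)|$.

Take a singular value decomposition $A_kG(z,z')=\sum_{i\le r}\alpha_i\phi_i(z)\psi_i(z')$, where each of the polynomial systems $(\phi_i)$ and $(\psi_i)$ is orthonormal for Gaussian measure. Two applications of Cauchy–Schwarz give

$$\mathbb E|A_kG(Z,Z)|\le\sum_i\alpha_i\le\sqrt r\,\|A_kG\|_{HS}.\qquad\square$$

Together with (3), (5) and Lemma 3.2, this is the Bernstein inequality announced above. If $g\in\operatorname{span}_n\mathcal H_d$, then the average of $J_k\tilde g$ over $K\le k<2K$ is the lift of a function of variation at most $CK^{1/4}\sqrt n\,\|\tilde g\|_2$. Neither the dimension nor the weights of $g$ appear.

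## 4. A lower bound on the number of plane waves

Let $\deg(f,\varepsilon)$ be the least odd positive integer $\Lambda$ such that

$$\sup_{x\in\mathbb R^d}\left|f(x)-\frac{p(x)}{(1+|x|^2)^{\Lambda/2}}\right|\le\varepsilon$$

for some polynomial $p$ of degree at most $\Lambda$. Equivalently, $\tilde f$ is uniformly within $\varepsilon$ of the space $\Pi_\Lambda$ of odd spherical polynomials of degree at most $\Lambda$. If $f\in C_0(\mathbb R^d)$, then $\tilde f$ extends continuously to $S^d$, so the degree is finite.

By (4), each $P\in\Pi_\Lambda$ equals $\mathcal Sw$ for a polynomial $w$ with $\|w\|_2\le(C\Lambda)^{D/2}\|P\|_2$. Hence (6) gives, with an absolute constant $C_0\ge1$,

$$\|A_kP\|_{HS}\le k^{1/4}\left(\frac{C_0\,d\Lambda^2}{k}\right)^{D/4}\|P\|_2. \tag{8}$$

Thus $A_k$ nearly annihilates $\Pi_\Lambda$ when $k$ is large. In the same range of $k$, the effect of $J_k$ on $\Pi_\Lambda$ can be undone.

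**Lemma 4.1.** *Let $0<\tau<1$ and $k\ge d\Lambda^2/\tau$. There is a convolution $J_k^-$ with a zonal measure of norm at most $(1-\tau)^{-1}$ such that $J_k^-J_kP=P$ for all $P\in\Pi_\Lambda$.*

**Proof.** For odd $P$, the value $J_kP(X)$ is the mean of $P(X\cos\theta+W\sin\theta)$. Here $W$ is a uniformly distributed unit vector orthogonal to $X$. Independently of $W$, the angle $\theta\in[0,\pi/2]$ is such that $\cos^2\theta$ has the beta distribution with parameters $k+1$ and $d/2$. Therefore

$$\mathbb E\theta^2\le\frac{\pi^2}4\,\mathbb E\sin^2\theta\le\frac{\pi^2d}{8k}.$$

Expand along the great circle. The linear term has mean zero, and Bernstein's inequality bounds the second derivative by $\Lambda^2\|P\|_\infty$. Hence $\|J_kP-P\|_\infty\le\tau\|P\|_\infty$.

The operator $J_k$ preserves $\Pi_\Lambda$, so it has an inverse there of norm at most $(1-\tau)^{-1}$. Fix $X_0\in S^d$. By Hahn–Banach, the functional $P\mapsto(J_k^{-1}P)(X_0)$ is represented by a measure $\kappa$ of norm at most $(1-\tau)^{-1}$. Average $\kappa$ over the orthogonal maps fixing $X_0$. Then

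$$J_k^-F(OX_0)=\int F(OY)\,d\kappa(Y),\qquad O\text{ orthogonal},$$

defines the required operator. □

Being a zonal convolution, $J_k^-$ commutes with $\mathcal S$. Its norm is at most $(1-\tau)^{-1}$ for both $\|\cdot\|_1$ and $\|\cdot\|_\infty$.

**Theorem 4.2.** *Let $d\ge1$, $f\in C_0(\mathbb R^d)$, $\|f\|_\infty\le1$, and $0<\varepsilon,\eta<1$. Put*

$$V=V(f,(1+\eta)\varepsilon),\qquad\Lambda=\deg(f,\eta\varepsilon/8).$$

*There is an absolutely continuous probability measure $\mu$ on $\mathbb R^d$ such that*

$$N_\mu(f,\varepsilon)\ge\frac{c\,\eta^{3/2}}{\sqrt d\,\Lambda}\;V^2\,\varepsilon^{-2+\frac2{d+1}}, \tag{9}$$

$$R_\mu(f,\varepsilon)\ge\frac{c\,\eta^{5/2}}{(\sqrt d\,\Lambda)^3}\;V^2\,\varepsilon^{-2+\frac6{d+1}}. \tag{10}$$

*In particular, the same bounds hold for $N(f,\varepsilon)$ and $R(f,\varepsilon)$.*

**Proof.** Put $\tau=\eta/8$ and choose $P\in\Pi_\Lambda$ with $\|\tilde f-P\|_\infty\le\tau\varepsilon$. By (3) and (4), $V$ is finite, and we may assume $V>0$. Set

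$$K=\big\lceil C_0\,d\Lambda^2\,\tau^{-1}\varepsilon^{-4/D}\big\rceil,\qquad J=\frac1K\sum_{k=K}^{2K-1}J_k^-J_k.$$

Then $JP=P$. Also $J$ is an integral operator with a continuous kernel, whose $\mathcal L_1$-norm in the second variable is at most $(1-\tau)^{-1}$.

We first construct $\mu$. Consider the convex set

$$\mathcal K=\{\mathcal Sw: w\text{ continuous},\ \|w\|_1<V/2\}\subset C(S^d).$$

By (3) and the definition of $V$, its uniform distance from $P$ is at least $(1+7\tau)\varepsilon$. By Hahn–Banach, there is a signed measure $\nu$ on $S^d$ of norm 1 with

$$\int(P-U)\,d\nu\ge(1+7\tau)\varepsilon\qquad\text{for all }U\in\mathcal K. \tag{11}$$

Integrating the kernel of $J$ against $\nu$ gives a continuous function $\psi$ such that

$$\|\psi\|_1\le(1-\tau)^{-1},\qquad\int JF\,d\nu=\int F\psi\,d\sigma\quad\text{for }F\in\mathcal L_2(\sigma).$$

For some constant $a\ge\tau$, the measure $\big((1-\tau)^2|\psi|+a\big)\,d\sigma$ has mass 1. Let $\mu$ be its image under $(y,x)\mapsto x/y$.

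Now suppose that $g\in\mathcal R_n$ and $\|f-g\|_{\mathcal L_2(\mu)}\le\varepsilon$, and write $G=\tilde g$. By the definition of $\mu$,

$$\|\tilde f-G\|_2\le\frac{\varepsilon}{\sqrt\tau},\qquad\int|\tilde f-G|\,|\psi|\,d\sigma\le\frac{\varepsilon}{(1-\tau)^2}. \tag{12}$$

Since $\tau<1/8$, the second inequality gives

$$\int(P-JG)\,d\nu=\int(P-G)\psi\,d\sigma\le\Big(\frac\tau{1-\tau}+\frac1{(1-\tau)^2}\Big)\varepsilon<(1+7\tau)\varepsilon.$$

Thus $JG\notin\mathcal K$ by (11). In particular $n\ge1$.

Let $r$ bound the ranks of $A_kG$ for $K\le k<2K$. By Theorem 3.3, $JG=\mathcal Sw$ with $w=K^{-1}\sum_kJ_k^-w_k$. As $JG\notin\mathcal K$,

$$\frac V2\le\|w\|_1\le\frac{2\sqrt r}K\sum_{k=K}^{2K-1}\big(\|A_k(G-P)\|_{HS}+\|A_kP\|_{HS}\big).$$

By (5) and (12), the average of the first terms is at most $CK^{1/4}\varepsilon/\sqrt\tau$. By (8), the choice of $K$, and $\|P\|_2\le2$, each of the second terms is at most $CK^{1/4}\varepsilon$. Consequently

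$$V^2\le C\,r\,\sqrt K\,\varepsilon^2/\eta.$$

Lemma 3.2 allows $r=2n$ when $g\in\operatorname{span}_n\mathcal H_d$, and $r=2Kn$ in general. Substituting $\sqrt K\le C\sqrt d\,\Lambda\,\eta^{-1/2}\varepsilon^{-2/D}$ proves (9) and (10). □

If $\|f\|_\infty=1$ and $\varepsilon\le1/4$, then $V\ge1/2$, so $V^2\ge\frac12V^{2d/(d+1)}$. Corollary 2.2 and (9) therefore give the two-sided estimate.

**Corollary 4.3.** *Let $f\in C_0(\mathbb R^d)$, $\|f\|_\infty=1$, $0<\varepsilon\le1/4$, $0<\eta<1$, and $\Lambda=\deg(f,\eta\varepsilon/8)$. Then*

$$\frac{c\,\eta^{3/2}}{\sqrt d\,\Lambda}\left(\frac{V(f,(1+\eta)\varepsilon)}\varepsilon\right)^{\frac{2d}{d+1}}\le\sup_\mu N_\mu(f,\varepsilon)\le N(f,\varepsilon)\le\frac{Cd}{\eta^2}\left(\frac{V(f,(1-\eta)\varepsilon)}\varepsilon\right)^{\frac{2d}{d+1}}.$$

Using (10) with $\eta=1/2$, followed by Corollary 2.2 with exponent 2, bounds what a change of activation function can gain.

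**Corollary 4.4.** *If $f\in C_0(\mathbb R^d)$, $\|f\|_\infty\le1$ and $0<\varepsilon<1$, then*

$$N(f,2\varepsilon)\le C\,d^{5/2}\deg(f,\varepsilon/16)^3\,\varepsilon^{-\frac6{d+1}}\,R(f,\varepsilon).$$

The first power of $\Lambda$ in (9) cannot be lowered in any dimension. Fix $d$ and a large odd $\Lambda$. The usual random choice gives a spherical harmonic $P$ of degree $\Lambda$, odd in $y$, with $\|P\|_\infty=1$ and $\|P\|_2^2\ge c_d/\log\Lambda$. Since it vanishes on the equator, $P=\tilde f$ for some $f\in C_0(\mathbb R^d)$. Pairing approximants with $P$ and using (2) and (4) shows that the finite limit $V_0=\lim_{\varepsilon\to0}V(f,\varepsilon)$ satisfies

$$V_0\ge\|P\|_2^2/|\lambda_\Lambda|\ge c_d\Lambda^{D/2}/\log\Lambda.$$

Corollary 2.2 then gives $N(f,\varepsilon)\le C_d\,\Lambda^{-1}(\log\Lambda)\,V_0^2\,\varepsilon^{-2+2/D}$.

The measure $\mu$ has the tails of the Cauchy distribution, and the theorem makes no claim for a prescribed bounded domain. Indeed, the exponent of $\varepsilon$ is false there for $d\ge2$. On the unit ball, the function $x_1$ needs only $O(1/\varepsilon)$ plane waves.

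## 5. Smoothness, degree, and tractability

Write $D_e^{(r)}$ for the $r$th derivative in the direction of the unit vector $e$.

**Proposition 5.1.** (a) *If $f$ is $L$-Lipschitz and supported in the unit ball, then $\deg(f,\varepsilon)\le Cd\,(1+L/\varepsilon)$.*

(b) *Let $m\ge1$ and $f\in C^m(\mathbb R^d)$. Suppose that*

$$|D_e^{(r)}f(x)|\le B(1+|x|)^{-2m-1}\qquad(0\le r\le m,\ e\in S^{d-1},\ x\in\mathbb R^d). \tag{13}$$

*Then $\deg(f,\varepsilon)\le C_m\,d\,(1+B/\varepsilon)^{1/m}$.*

**Proof.** Newman and Shapiro [19] constructed a convolution $\mathcal N$ with a zonal polynomial of degree at most $\Lambda$ such that

$$\|F-\mathcal NF\|_\infty\le\frac{Cd}\Lambda\operatorname{Lip}(F)$$

on $S^d$. In case (a), $\tilde f$ is $2L$-Lipschitz for the geodesic distance, and the assertion follows.

For a skew-symmetric matrix $A$ of operator norm at most 1, let $\partial_A$ denote differentiation along $e^{tA}X$. Put $|F|_r=\sup\|\partial_{A_1}\cdots\partial_{A_r}F\|_\infty$. Since $\mathcal N$ commutes with each $\partial_A$, we have $|F-\mathcal NF|_r\le(Cd/\Lambda)|F|_{r+1}$. Hence

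$$\|(I-\mathcal N)^mF\|_\infty\le(Cd/\Lambda)^m|F|_m,$$

while $F-(I-\mathcal N)^mF\in\Pi_\Lambda$ for odd $F$.

In the coordinates of $\mathbb R^d$, the operator $\partial_A$ is the vector field $a+A'x+(a\cdot x)x$ with $|a|,\|A'\|\le1$. By (13) and polarization, applying at most $m$ such fields to $f$ gives a function bounded by $C_mB/(1+|x|)$. These derivatives extend continuously by zero across the equator. Thus $\tilde f\in C^m(S^d)$ and $|\tilde f|_m\le C_mB$, which proves (b). □

Since $N$, $R$ and $V$ are affine invariants, the degree may be estimated after any invertible affine change of variables. In particular, any bounded support can be placed in the unit ball.

At fixed accuracy, the exponential growth rate of network size is exactly twice that of the variation.

**Corollary 5.2.** *For each $d$, let $f_d$ be supported in the unit ball of $\mathbb R^d$, with $\|f_d\|_\infty\le1$ and Lipschitz constant $e^{o(d)}$. Put*

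$$v(\varepsilon)=\limsup_{d\to\infty}d^{-1}\log\big(1+V(f_d,\varepsilon)\big).$$

*At every point $\varepsilon\in(0,1)$ where this monotone function is continuous,*

$$\limsup_{d\to\infty}\frac{\log(1+N(f_d,\varepsilon))}d=\limsup_{d\to\infty}\frac{\log(1+R(f_d,\varepsilon))}d=2v(\varepsilon).$$

**Proof.** By Proposition 5.1(a), the degrees are $e^{o(d)}$. Corollary 2.2 and (10) place both upper limits between $2v((1+\eta)\varepsilon)$ and $2v((1-\eta)\varepsilon)$. Let $\eta\to0$. □

For smooth functions, the dependence on $\varepsilon$ is also determined. Say that a quantity $\Phi(d,\varepsilon)$ is *tractable with exponent $a$* if, for each $\delta>0$, there is a polynomial $p$ such that $\Phi(d,\varepsilon)\le p(d)\,\varepsilon^{-a-\delta}$ for all sufficiently large $d$ and all $0<\varepsilon<1$.

**Corollary 5.3.** *Let $\|f_d\|_\infty\le1$. Suppose that, for each $m$, the functions $f_d$ satisfy (13) with $B$ bounded by a polynomial in $d$. For $a\ge0$, the following are equivalent:*

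(i) *$N(f_d,\varepsilon)$ is tractable with exponent $a$;*

(ii) *$R(f_d,\varepsilon)$ is tractable with exponent $a$;*

(iii) *$V(f_d,\varepsilon)$ is tractable with exponent $a/2-1$.*

*If these hold with $a<2$, then $f_d=0$ for all large $d$.*

**Proof.** Clearly (i) implies (ii). By (10) and Proposition 5.1(b), for each $m$ there is a polynomial $p_m$ with

$$V(f_d,3\varepsilon/2)^2\le p_m(d)\,\varepsilon^{2-\frac6{d+1}-\frac3m}\,R(f_d,\varepsilon).$$

Taking $m$ and $d$ large shows that (ii) implies (iii). Corollary 2.2 shows that (iii) implies (i). Finally, $\|f_d\|_\infty\le\varepsilon+V(f_d,\varepsilon)$. When $a<2$ and $d$ is large, the right side tends to zero with $\varepsilon$. □

In fixed dimension there is no loss at all in the rate. The following argument is in the spirit of [5].

**Corollary 5.4.** *For every nonzero Schwartz function $f$ on $\mathbb R^d$ and all $n\ge1$,*

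$$c_f\,n^{-\frac12-\frac1{2d}}\le\|f-\operatorname{span}_n\mathcal H_d\|_\infty\le C_f\,n^{-\frac12-\frac1{2d}}.$$

**Proof.** The lift $\tilde f$ is smooth, so (4) gives $\tilde f=\mathcal Sw$ with $w$ smooth. The upper bound follows from (3) and Theorem 2.1.

Let $g\in\operatorname{span}_n\mathcal H_d$ and $\varepsilon=\|f-g\|_\infty$. We may assume $\varepsilon\le\|f\|_\infty/4$. Since $J_k\tilde f\to\tilde f$ uniformly, $\|J_k\tilde g\|_\infty\ge\|f\|_\infty/2$ for $k\ge k_f$. Theorem 3.3, (5) and (6) then give, for $K\ge k_f$,

$$\|f\|_\infty/2\le\sqrt{n+1}\,\big(CK^{1/4}\varepsilon+C_fK^{-d/4}\big).$$

Take $K=\lceil C_f'n^{2/d}\rceil$, with $C_f'$ so large that the last term contributes at most $\|f\|_\infty/4$. □

## 6. Half-space variation of sums of Gaussians

Let $\gamma_d(x)=e^{-|x|^2}$. For odd $d$, it was shown in [11] that $\|\gamma_d\|_{\mathcal H_d}\le(2\pi d)^{3/4}$, so that Gaussian units can be exchanged for perceptrons. Applied term by term to $M$ Gaussians with coefficients of order 1, this gives $M^2\varepsilon^{-2}$ perceptrons, up to a power of $d$. For separated centers in a ball of moderate radius, we show that the correct count is essentially $M\varepsilon^{-2d/(d+1)}$.

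**Theorem 6.1.** *Let $\rho\ge1$, and let $x_1,\dots,x_M\in\mathbb R^d$ satisfy $|x_i|\le\rho$ and $\sum_{j\ne i}e^{-|x_i-x_j|^2/4}\le1/2$ for every $i$. Let $f=\sum_ja_j\gamma_d(\cdot-x_j)$ with $|a_j|\le1/2$, and let $0<\varepsilon\le1/12$. Then*

$$V(f,\varepsilon)\le C\big(\rho^2+\log(M/\varepsilon)\big)\sqrt M, \tag{14}$$

$$N(f,\varepsilon)\le Cd\,\big(\rho^2+\log(M/\varepsilon)\big)^2\,M\,\varepsilon^{-\frac{2d}{d+1}}. \tag{15}$$

*For at least half of the choices $a_j=\pm1/2$, and every $m\ge1$,*

$$N(f,\varepsilon)\ge c_m\,d^{-5/2}\rho^{-3}\,(M/\varepsilon)^{-1/m}\,M\,\varepsilon^{-\frac{2d}{d+1}}. \tag{16}$$

**Proof.** We truncate the random Fourier representation of $f$; cf. [4,21]. Let $\xi$ be a centered Gaussian vector with covariance $2I$, and put $\psi(\xi)=\sum_ja_je^{-i\xi\cdot x_j}$. Then

$$f(x)=\mathbb E\,\psi(\xi)e^{i\xi\cdot x},\qquad\mathbb E|\psi(\xi)|^2=\sum_{j,l}a_ja_l\,\gamma_d(x_j-x_l)\le M.$$

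Put $T=4\rho^2+12\log(M/\varepsilon)$. Let $Y$ be an independent centered Gaussian variable of variance $T$, and set

$$\omega(b)=\mathbb P(|b+Y|\le T),\qquad u(x)=\operatorname{Re}\mathbb E\,\psi(\xi)e^{i\xi\cdot x}\omega(\xi\cdot x).$$

The function $e^{ib}\omega(b)$ vanishes at infinity and has total variation at most $2T+2$. Writing it as an integral of steps and using (1), we get $\|u\|_{\mathcal H_d}\le(2T+2)\sqrt M$.

We have $f(x)-u(x)=\operatorname{Re}\sum_ja_jE_j(x)$, where

$$E_j(x)=\gamma_d(x-x_j)-\mathbb E\big[e^{i\xi\cdot(x-x_j)}\mathbf 1_{\{|\xi\cdot x+Y|\le T\}}\big].$$

If $|x|^2\le T$, then $|E_j(x)|\le\mathbb P(|\xi\cdot x+Y|>T)\le2e^{-T/6}$.

If $|x|^2>T$, write $x-x_j=\alpha x+x'$ with $x'\perp x$, so that $\alpha\ge1/2$. Given $\xi\cdot x+Y$ and $\xi\cdot x'$, the variable $\xi\cdot(x-x_j)$ is Gaussian with variance

$$\alpha^2\,\frac{2|x|^2T}{2|x|^2+T}\ge\frac T6.$$

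Hence $|E_j(x)|\le e^{-T/4}+e^{-T/12}$. In both cases $|f(x)-u(x)|\le Me^{-T/12}\le\varepsilon$. This proves (14), and Corollary 2.2 gives (15).

For (16), let $a_j=\zeta_j/2$ with independent random signs $\zeta_j$. Half-spaces have VC-dimension $d+1$. By the standard bound for Rademacher sums over such a class [25, Section 8.3], with probability at least $1/2$,

$$\sup_{h\in\mathcal H_d}\Big|\sum_j\zeta_jh(x_j)\Big|\le C\sqrt{dM}.$$

Separation gives $\zeta_jf(x_j)\ge1/4$. Thus any $u$ with $\|f-u\|_\infty\le1/8$ satisfies

$$M/8\le\sum_j\zeta_ju(x_j)\le C\sqrt{dM}\,\|u\|_{\mathcal H_d},$$

and so $V(f,3\varepsilon/2)\ge c\sqrt{M/d}$.

If $x_i$ is a center nearest to $x$, then $|x-x_j|\ge|x_i-x_j|/2$ for all $j$. Therefore $\|f\|_\infty\le3/4$. Finally, (13) holds with $B=C_mM\rho^{2m+1}$, which gives $\deg(f,\varepsilon/16)\le C_md\rho^3(M/\varepsilon)^{1/m}$. Now apply (9) with $\eta=1/2$. □

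For a single Gaussian, (14) and the Maurey–Jones–Barron theorem give $\mathcal L_2(\mu)$-error at most $Cn^{-1/2}\log(n+1)$, for every probability measure $\mu$ and every dimension. This may be compared with $(2\pi d)^{3/4}n^{-1/2}$ in [11]. By Corollary 5.4, for each fixed $d$ the uniform error on $\mathbb R^d$ has exact order $n^{-1/2-1/(2d)}$.
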